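# Mixed-Integer Programs with Bounded Projected Subdeterminants: the Bimodular Case and the Case of Two Nonzeros per Row

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mixed-integer program
$$\min\{cx+dy:\ Ax+By\ge b,\ x\in\mathbb R^p,\ y\in\mathbb Z^n\}$$
with rational data. Each minimal linear dependence among the rows of $A$ eliminates $x$ and leaves a linear form in $y$. These forms, scaled to primitive integer vectors, are the rows of the *projected matrix*. We prove that the program is solvable in polynomial time, for all $b,c,d$, in two cases. In the first, $A$ and $B$ are arbitrary and the subdeterminants of the projected matrix of order equal to its rank are at most 2 in absolute value. In the second, $(A\mid B)$ has at most two nonzeros per row and all subdeterminants of the projected matrix are bounded by a constant. This extends to mixed-integer programs the polynomial solvability of bimodular integer programs, and of integer programs with bounded subdeterminants and two nonzeros per row. Both cases include intersections of continuous mixing sets.

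**Keywords:** mixed-integer programming, subdeterminants, mixing sets.

## 1 Introduction

Many tractable mixed-integer sets were first found inside lot-sizing models. Starting from the continuous mixing set [12, 18], Conforti, Di Summa and Wolsey [4] studied the *intersection set* $X^{\mathrm I}$,
$$\sigma_k+r_t+y_t\ge b_{kt}\ \ (1\le k,t\le n),\qquad \sigma,r\ge0,\ y\in\mathbb Z^n_+,$$
and the *continuous mixing set with flows* $X^{\mathrm{CMF}}$,
$$s+r_t+x_t\ge b_t,\ \ x_t\le y_t\ \ (1\le t\le n),\qquad s,r,x\ge0,\ y\in\mathbb Z^n_+ .$$
Their method lists the fractional parts of the continuous variables and so obtains a pure integer model. They showed that for $X^{\mathrm I}$ the list can be exponentially long. The method was extended in [3] to all totally unimodular (TU) matrices with at most two nonzeros per row. For that class, Zambelli [20] recently gave a strongly polynomial algorithm based on L-convexity.

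For pure integer programs, polynomial algorithms are known well beyond total unimodularity. We use the following two results on $\min\{dy: By\ge b,\ y\in\mathbb Z^n\}$ with $B$ integral.

- Artmann, Weismantel and Zenklusen [1] solve it in polynomial time when $B$ has rank $n$ and all $n\times n$ subdeterminants are at most 2 in absolute value.
- For each fixed $\Delta$, Fiorini, Joret, Weltge and Yuditsky [7] solve it in polynomial time when $B$ has at most two nonzeros per row and all subdeterminants are at most $\Delta$ in absolute value.

Our aim is to obtain such results for
$$\min\{cx+dy:\ Ax+By\ge b,\ x\in\mathbb R^p,\ y\in\mathbb Z^n\},\tag{1}$$
with $m$ rows and rational data. Bounding the subdeterminants of $(A\mid B)$ is not enough, since feasibility of (1) is NP-complete even for TU matrices [3]. We therefore measure subdeterminants after eliminating $x$.

Let $W=\{\lambda\in\mathbb R^m:\lambda A=0\}$. A *circuit* is a nonzero vector of $W$ with minimal support; we use the same word for its support. The *projected system* $U(A,B)$ consists of the primitive integer vectors proportional to some $\lambda B\ne0$, where $\lambda$ is a circuit. These vectors are the rows of the *projected matrix*.

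More generally, a *system* is a finite set $U=-U$ of primitive integer vectors. The *index* of a linearly independent set $J\subseteq U$ is the index in $\mathbb Z^n\cap\operatorname{span}J$ of the lattice generated by $J$. It is the gcd of the maximal minors of $J$, and it divides the index of any independent superset. Let $\Delta(U)$ be the largest index. If $U$ spans $\mathbb R^n$, this is the largest $n\times n$ subdeterminant in absolute value. The system is *unimodular* if $\Delta(U)=1$ (see [6]).

We prove that (1) can be solved in polynomial time

- when $\Delta(U(A,B))\le2$ (Theorem 11), and
- for fixed $\Delta$, when $(A\mid B)$ has at most two nonzeros per row and all subdeterminants of the projected matrix are at most $\Delta$ in absolute value (Theorem 15).

For $p=0$ these are the two results above. Zambelli's class has a unimodular projected system, so it is covered by both. Nothing is assumed about the subdeterminants of $A$ or the denominators of $b$. The algorithms are not given $U(A,B)$ and do not test the hypotheses. We do not claim strong polynomiality.

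The theorems do not follow by projecting the feasible region, because eliminating $x$ leaves a nonseparable convex objective. For example, the feasible region of uncapacitated facility location projects onto the TU system $0\le y\le1$, $\sum_i y_i\ge1$, and yet that problem is NP-hard. This is why $U(A,B)$ uses all circuits, and not only the nonnegative ones.

In Sect. 2 we relate the projected system to the value function. In Sect. 3 we show that, when $\Delta(U(A,B))\le2$, each connected part of the continuous problem acts on the integer variables as it does in $X^{\mathrm I}$, once at most four linear forms are fixed. Sect. 4 combines this with Seymour's decomposition theorem to prove the first result. In Sect. 5 we prove the second by computing a polynomial list of fractional parts that suffices for the given objective. Sect. 6 gives applications.

## 2 The Value Function

We may assume that the linear relaxation of (1) has a finite optimum. Indeed, if it is unbounded, then (1) is unbounded or infeasible, and we decide which by using the zero objective. For $M>0$ define
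$$\begin{aligned}f(y)&=dy+\min_x\Big\{cx+M\sum_i(b-Ax-By)_i^+\Big\}\\&=dy+\max\{\lambda(b-By):\lambda A=c,\ 0\le\lambda\le M\mathbf 1\}.\end{aligned}\tag{2}$$

The *blocks* $E_1,E_2,\dots$ are the connected components of the row matroid of $A$. Thus two distinct rows are in the same block if and only if some circuit contains both. Write $W(E)$ for the vectors of $W$ supported in $E$. Then $W=\bigoplus_jW(E_j)$, so the polytope in (2) is a product over the blocks. Accordingly
$$f(y)=dy+\sum_jf_j(y),$$
where each $f_j$ is evaluated by linear programming. Let $U_j\subseteq U(A,B)$ be the set of vectors arising from circuits in $E_j$.

A convex piecewise linear function on $\mathbb R^n$ is *$U$-convex* if every $(n-1)$-dimensional wall between two of its domains of linearity is orthogonal to a vector of $U$.

**Lemma 1.** *One can compute $M$ of polynomial size such that $f$ is bounded below and, if (1) is feasible, the minimizers of $f$ over $\mathbb Z^n$ are the optimal vectors $y$ of (1). Each $f_j$ is $U_j$-convex.*

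*Proof.* Let $z$ be the value of the linear relaxation. Let $M_0$ bound the entries of an optimal dual solution, and those of all vertices of $\{\lambda\ge0:\lambda A=c\}$. For $M\ge M_0$ we have $f\ge z$, and $f(y)$ is the true cost of every feasible $y$.

By Farkas' lemma there is an $\varepsilon>0$ of polynomial size such that every infeasible integer $y$ has total violation at least $\varepsilon$ for all $x$. For such $y$ we get $f(y)\ge z+(M-M_0)\varepsilon$. The optimum of (1), if it exists, has polynomial size [16], so a suitable $M$ can be computed.

At a relative interior point of a wall of $f_j$, the optimal face of the dual polytope is mapped by $\lambda\mapsto\lambda B$ onto a segment orthogonal to the wall. Some edge of this face has a nonzero image, and every edge is parallel to a circuit. □

The next lemma is familiar for separable convex functions [14].

**Lemma 2.** *Let $F$ be $U$-convex. If $(ug)(ug')\ge0$ for all $u\in U$, then*
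$$F(y+g)+F(y+g')\le F(y)+F(y+g+g').$$
*If $(ug)(ug')\le0$ for all $u\in U$, the reverse inequality holds.*

*Proof.* By continuity we may take $y$ generic. For almost all $s\in[0,1]$, the segment from $z=y+sg'$ to $z+g$ crosses walls only in their relative interiors. At each crossing the gradient changes by a positive multiple of some $u\in U$ with $ug>0$, and then $ug'\ge0$. Hence $\nabla F(z+g)g'\ge\nabla F(z)g'$. Integrating over $s$ gives the first claim. For the second, apply the first to $g,-g'$ at $y+g'$. □

The proximity argument of Cook et al. [5] now applies.

**Lemma 3.** *Let $U$ span $\mathbb R^n$ and let $F$ be $U$-convex. If $v$ minimizes $F$ over one of $\mathbb R^n$ and $\mathbb Z^n$, then $F$ has a minimizer $v'$ over the other with $|u(v'-v)|\le n\Delta(U)$ for all $u\in U$.*

*Proof.* Take any $y$ in the other set. Consider the smallest cone of the arrangement of hyperplanes $uw=0$, $u\in U$, that contains $y-v$. By Cramer's rule its extreme rays have integer generators $g_i$ with $|ug_i|\le\Delta(U)$ for all $u$.

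Write $y-v=\sum t_ig_i$ with $t_i\ge0$ and at most $n$ terms, and put $g=\sum\lfloor t_i\rfloor g_i$. Lemma 2 gives $F(v+g)+F(y-g)\le F(v)+F(y)$. Since $F(v+g)\ge F(v)$, we get $F(y-g)\le F(y)$. The point $y-g$ lies in the stated compact region. □

We often *guess* an object among polynomially many candidates. This means that we continue with each candidate, and stop any run that exceeds the time bound proved for the correct one. Of all the vectors $y$ produced, we return the best.

## 3 Blocks and Cliques

In this section and the next, $\Delta(U(A,B))\le2$. The function $f$ is affine and bounded below along lines orthogonal to $U(A,B)$, so it is constant along them. After a unimodular change of the integer variables we can drop these directions. We thus assume that $U(A,B)$ spans $\mathbb R^n$.

A *clique* of rank $r$ is a set $K=\{a_i-a_j:i\ne j\}$, where the *corners* $a_0,\dots,a_r$ are affinely independent integer vectors. We view its elements as the arcs of a complete graph. A subset of the corners defines a *subclique*. The model example is the set of vectors $\pm e_t$ and $e_t-e_{t'}$, which is the projected system of $X^{\mathrm I}$.

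### 3.1 Finding the Cliques

Cliques are the largest unimodular systems of their rank [10]. We need a related fact for $\Delta\le2$. Call a system *locally unimodular* if all independent subsets with at most four elements have index 1.

**Lemma 4.** *Let $\Delta(U)\le2$ and let $K\subseteq U$ be a clique of rank $r\ge0$.*

1. *If some $u\in U\setminus K$ lies in $\operatorname{span}K$, then the span of some subclique of rank at most 3 contains an independent subset of $U$ of index 2.*
2. *Let $U$ be locally unimodular, and let $L\supset\operatorname{span}K$ have dimension $r+1$. If the vectors of $U$ in $L\setminus\operatorname{span}K$ span $L$, then $U\cap L$ is a clique.*

*Proof.* Write $w\in\operatorname{span}K$ as $\sum\alpha_ia_i$ with $\sum\alpha_i=0$. For a nonempty proper set $S$ of corners, let $J_S\subseteq K$ consist of a spanning tree on $S$ and one on its complement. Let $t=a_i-a_j$ with $i\in S$, $j\notin S$. Then
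$$w\equiv\alpha(S)\,t\pmod{\operatorname{span}J_S}.\tag{3}$$
If all sums $\alpha(S)$ lie in $\{0,\pm1,\pm2\}$, then $\alpha$ has at most four nonzero entries. If they all lie in $\{0,\pm1\}$, then $w\in K\cup\{0\}$. Below, determinants are taken with respect to the lattice of integer points of the subspace in question.

1\. Take $w=u$, and let $\delta$ be the common index of the spanning trees of $K$. By (3), $\delta|\alpha(S)|=|\det(J_S,u)|\in\{0,1,2\}$. So $u$ lies in the span of a subclique $K'$ with at most four corners. If all independent subsets of $K'\cup\{u\}$ had index 1, the same calculation in $K'$ would give $u\in K'$.

2\. Let $Z$ be the set of vectors of $U\cap L$ strictly on one side of $\operatorname{span}K$, and let $z,z'\in Z$. Let $\delta$ and $\delta'$ be the indices of a spanning tree of $K$ extended by $z$ and by $z'$. Then $w=\delta'z-\delta z'$ lies in $\operatorname{span}K$. Computing $\det(J_S,w,z)$ in two ways gives
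$$|\alpha(S)|=|\det(J_S,z,z')|\in\{0,1,2\}.$$
So $z'\in\operatorname{span}(K'\cup\{z\})$ for a subclique $K'$ of rank at most 3. Repeat the calculation with $K'$ in place of $K$. All indices are now 1, and we obtain $z-z'\in K\cup\{0\}$.

Fix $z_0\in Z$. The vectors $z-z_0$, for $z\in Z\setminus\{z_0\}$, are at least $r$ arcs of $K$. Any two of them differ by an arc, so they share their head or their tail. Hence they are exactly the arcs entering one corner, or exactly those leaving it. Thus $Z=\{a_i-a\}_i$ or $Z=\{a-a_i\}_i$ for some integer vector $a$. By part 1, $U\cap\operatorname{span}K=K$. Therefore $U\cap L$ is the clique with the additional corner $a$. □

**Lemma 5.** *Let $E$ be a set of at least two rows, any two of which lie in a common circuit inside $E$, and let $e\in E$. One can find in polynomial time circuits containing $e$ that span $W(E)$.*

*Proof.* The space $W(E)$ has a basis of circuits. It suffices to generate each of its members $\lambda$ whose support $C$ avoids $e$.

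Find a circuit $D\subseteq E$ containing $e$ and an element of $C$, by deleting rows as long as these two remain in a common circuit. Choose $D'\subseteq D\setminus C$ minimal such that some $\mu\in W(C\cup D')$ has $\mu_e\ne0$. By minimality, $W(C\cup D')$ is spanned by $\lambda$ and $\mu$.

For $i\in C$, the vector $\mu^i=\mu-(\mu_i/\lambda_i)\lambda$ is a circuit containing $e$. Since $D'$ is a proper subset of $D$, it contains no circuit, so $\mu^i_k\ne0$ for some $k\in C$. Then $\mu^i-\mu^k$ is a nonzero multiple of $\lambda$. □

**Proposition 6.** *One can compute in polynomial time a system $U'\subseteq U(A,B)$ and sets $K_j\subseteq U'$ such that at least one of the following holds.*

1. *Every $K_j$ is a clique containing $U_j$.*
2. *There are at most four independent vectors of $U'$ whose span contains an independent subset of $U(A,B)$ of index 2.*

*Proof.* Fix a row basis of a block. Order its fundamental circuits $\lambda^1,\lambda^2,\dots$ so that each one after the first meets an earlier one. The union $E^k$ of the first $k$ supports is connected, and $W(E^k)$ is spanned by $\lambda^1,\dots,\lambda^k$. Put $L^k=W(E^k)B$ and $L^0=\{0\}$.

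Whenever $L^k\ne L^{k-1}$, use Lemma 5 to span $W(E^k)$ by circuits through the nonbasic row of $\lambda^k$. (This is trivial if $|E^k|=1$.) Their images under $B$ span $L^k$ and lie outside $L^{k-1}$. Put the corresponding primitive vectors into $U'$. After doing this for all blocks, let $K_j=U'\cap W(E_j)B$.

If $U'$ is not locally unimodular, then 2 holds. Otherwise Lemma 4(2), applied to $U'$, shows by induction that every $U'\cap L^k$ is a clique spanning $L^k$. So $K_j$ is a clique whose span contains $U_j$. If $U_j\not\subseteq K_j$ for some $j$, then Lemma 4(1) gives 2. □

### 3.2 Interpolation on a Clique

The *cells* of a system $U$ are the closed regions cut out by the hyperplanes $uy=k$, for $u\in U$ and $k\in\mathbb Z$.

We recall the Lovász extension $\hat\rho$ of a submodular function $\rho$ with $\rho(\emptyset)=0$ [11]. It is convex and positively homogeneous, it is linear on each cone where the order of the coordinates is fixed, and $\hat\rho(\chi_S)=\rho(S)$. Its directional derivative at $z$ is the sum, over the classes $C$ of equal coordinates of $z$, of the Lovász extensions of the *minors*
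$$S\mapsto\rho(S\cup P_C)-\rho(P_C),\qquad S\subseteq C,\tag{4}$$
where $P_C$ is the set of coordinates larger than those in $C$.

A *term* on a clique with corners $a_i$ is a function $g\mapsto \ell g+\hat\rho(a_0g,\dots,a_rg)$, with $\ell$ a vector and $\rho$ submodular. The following is the usual extension of an L-convex function [13].

**Lemma 7.** *Let $K$ be a clique and let $\varphi$ be $K$-convex. There is a convex function $\bar\varphi$ that is affine on the cells of $K$ and agrees with $\varphi$ on $\mathbb Z^n$. For every $v$, the directional derivative $\bar\varphi'(v;\cdot)$ is a sum of terms on cliques contained in $\{u\in K:uv\in\mathbb Z\}$. Given a subgradient and a value oracle of $\varphi$, the affine pieces of $\bar\varphi$ and these terms can be evaluated in polynomial time.*

*Proof.* The gradients of $\varphi$ agree modulo $\operatorname{span}K$. After subtracting a linear function, $\varphi(y)=\psi(z)$, where $z_i=a_iy$ and $\psi$ is defined on $\mathbb R^{r+1}/\mathbb R\mathbf 1$. In this space the cells are simplices. The vertices of a cell are obtained from an integer point by adding the $r+1$ unit vectors in some cyclic order.

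Define $\bar\psi$ by affine interpolation on each simplex. Adjacent simplices differ by the exchange of two consecutive steps $e_i,e_j$. So convexity across their common wall means
$$\psi(z+e_i)+\psi(z+e_j)\ge\psi(z)+\psi(z+e_i+e_j),$$
and this holds by Lemma 2.

On a unit cube with lowest vertex $z$, the function $\bar\psi$ is a translate of the Lovász extension of $S\mapsto\psi(z+\chi_S)-\psi(z)$. Adding a multiple of $\mathbf 1$ moves the image of $v$ into the interior of such a cube. Now apply (4). □

## 4 The Bimodular Case

### 4.1 Reduction to a Parity Problem

The *parity problem* is the following. We are given a unimodular system $T$ spanning $\mathbb R^N$, a vector $q\in\mathbb Z^N$, and a nonnegative function $h$ that is a sum of terms on cliques contained in $T$. We must minimize $h(g)$ over the *odd* vectors, that is, the vectors $g\in\mathbb Z^N$ with $qg$ odd.

A primitive integer vector $g$ is *elementary* if the vectors of $T$ orthogonal to it span a hyperplane. By unimodularity, $|ug|\le1$ for all $u\in T$ in this case. Moreover every integer vector can be written, in polynomial time, as a nonnegative integer combination of elementary vectors from one cone of the arrangement $ug=0$, $u\in T$ [16]. The function $h$ is linear on that cone. Hence an optimal solution can always be converted into an elementary one.

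The next lemma extends an argument of Veselov and Chirkov [19].

**Lemma 8.** *Let $U$ span $\mathbb R^n$, with $\Delta(U)\le2$. Let $F$ be a sum of functions $\bar\varphi$ as in Lemma 7, on cliques contained in $U$. Suppose that a polytope containing a real minimizer of $F$ is given. Then each of the following tasks reduces in polynomial time to at most one parity problem, whose objective is a directional derivative of $F$.*

1. *Minimize $F$ over $\mathbb Z^n$.*
2. *For unimodular $U$, minimize $F$ over the integer vectors $y$ with $qy$ of prescribed parity. In this case the parity problem has $T=U$.*

*Proof.* Find a real minimizer by the ellipsoid method [9]. The cells of $U$ are polytopes on which $F$ is affine, so we can move to a minimizer $v$ that is a vertex of a cell. Let $h=F'(v;\cdot)\ge0$. Then
$$F(v+g)\ge F(v)+h(g),\tag{5}$$
with equality if $v$ and $v+g$ lie in a common cell.

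In case 2, $v$ is integral. If it has the wrong parity, take an elementary odd $g$ minimizing $h$. Since $|ug|\le1$ for all $u$, (5) is tight and $v+g$ is optimal.

In case 1, suppose that $v\notin\mathbb Z^n$, and let $T=\{u\in U:uv\in\mathbb Z\}$. This set spans $\mathbb R^n$, and each of its bases has determinant $\pm2$. So $2v\in\mathbb Z^n$, and $T$ is unimodular with respect to the lattice $\Lambda=\mathbb Z^n\cup(v+\mathbb Z^n)$. Declare the vectors of $\Lambda\setminus\mathbb Z^n$ odd. They are exactly the vectors $g$ with $v+g\in\mathbb Z^n$. By Lemma 7, minimizing $h$ over them is a parity problem.

Let $g$ be an elementary optimal solution. Choose a basis $u_1,\dots,u_n$ of $T$ with $u_ig=0$ for $i<n$ and $u_ng=1$. For every $u\in U$,
$$2|ug|=|\det(u_1,\dots,u_{n-1},u)|\le2.$$
If $u\notin T$, both $uv$ and $ug$ lie in $\frac12+\mathbb Z$, so $|ug|=\frac12$. Thus $v$ and $v+g$ lie in a common cell, and $v+g$ is optimal by (5). □

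### 4.2 An Algorithm for the Parity Problem

We follow the recursive scheme of [1], in which one side of a separation is replaced by a small gadget. The additional work is to keep the nonseparable terms intact.

A *decomposition* of a unimodular system $T$ is a pair of systems $T_1,T_2$ in $\operatorname{span}T$, both of smaller rank than $T$, such that:

- $T\subseteq T_1\cup T_2$, and $T_1\cup T_2$ is unimodular;
- $\Gamma=T_1\cap T_2$ is a clique of rank at most 2 that spans $\operatorname{span}T_1\cap\operatorname{span}T_2$.

By Seymour's theorem [17], the matroid of $T$, with $u$ and $-u$ identified, is graphic, cographic or $R_{10}$, or it is a 1-, 2- or 3-sum of regular matroids. The relevant graph or sum can be found in polynomial time [16]. A sum gives a decomposition as above. Indeed, keeping the common elements of the summands gives a regular matroid of the same rank, and unimodular representations are unique up to signs and a change of basis [15]. Every unimodular system of rank at most 3 is graphic.

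**Lemma 9.** *Given a unimodular system $T$ and a list of cliques in it, one can establish one of the following in polynomial time:*

1. *$T$ is graphic;*
2. *all listed cliques have rank at most 2;*
3. *$T$ has a decomposition, which is found, and every clique of $T$ lies in $T_1$ or in $T_2$.*

*Proof.* Suppose that 1 and 2 fail. Then $T$ has rank $r\ge4$ and contains a clique of rank 3. In particular it is not $R_{10}$, which has no triangle.

Suppose that $T$ is cographic, with connected graph $G$. Contracting all edges outside the clique gives $K_4$. So the nodes of $G$ split into four connected parts with one edge between any two. Their cycle ranks add up to $r-3$, so some part $V_1$ has cycle rank $s\ge1$. The edges not inside $V_1$ form a system of rank $r-s$. The edges meeting $V_1$ form a system of rank $s+2<r$. These two systems share the three edges leaving $V_1$, and they form a decomposition. Hence a decomposition is found in all cases.

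Let $K$ be a clique of $T$. In any two-colouring of the edges of a complete graph, one colour contains a spanning tree. So $K\subseteq\operatorname{span}T_1$, say. An element of $K\cap T_2$ then lies in $\operatorname{span}\Gamma$, and hence in $\Gamma$ by Lemma 4(1). Thus $K\subseteq T_1$. □

We now describe the gadget. Let $\Gamma$ be a clique of rank 1 or 2 with corners $a_i$, where $a_0=0$. The *pattern* of $g$ is the vector $(ug)_{u\in\Gamma}$. Let $p_i$ be the pattern in which corner $i$ is one unit higher than the other corners. The patterns with entries in $\{0,\pm1\}$ are $0$ and the $\pm p_i$.

A *star* on $\Gamma$ consists of a new integer variable $w$, joined to each value $a_ig$ by a path of four edges. The inner nodes of these paths are also new integer variables. The differences along the edges are added to the system. We denote them by $\alpha_{i\sigma\epsilon}$, for $\sigma=\pm1$ and $\epsilon\in\{0,1\}$, with signs chosen so that
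$$a_ig-w=\sum_{\sigma,\epsilon}\sigma\,\alpha_{i\sigma\epsilon}.$$
These are the only relations among them. They say that $g$ has pattern $\sum\alpha_{i\sigma\epsilon}\,\sigma p_i$.

Attaching a star preserves unimodularity. To see this, first add a variable $w$ with the rows $w-a_ig$. In any basis, subtracting one new row from the other new rows turns them into elements of $\Gamma$, so the determinant is $\pm1$. Subdividing an edge is the same operation on a clique of rank 1, followed by a deletion.

**Proposition 10.** *The parity problem can be solved in polynomial time, given value oracles for its submodular functions, a common denominator of their values and a bound on these values.*

*Proof.* We treat systems made of a *core* $T$ and of stars on cliques of $T$. Every term lies on a clique of the core or on a single edge of a star. Initially there are no stars.

Since $h\ge0=h(0)$, the terms have subgradients at $0$ that add up to zero. We find them by linear programming over the base polytopes [9] and subtract them. Every term is now nonnegative, and hence depends only on the values $ug$ for $u$ in its clique. We may assume that an odd vector $g^0$ exists. Take one from a lattice basis and put $R=h(g^0)+1$. Apply Lemma 9 to the core and the cliques of the terms.

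CASE 1: *The core is graphic.* Then so is the whole system. It consists of the differences along the edges of a connected graph with node set $V$, on the lattice $\mathbb Z^V/\mathbb Z\mathbf 1$. Elementary vectors are incidence vectors $\chi_S$, and $S\mapsto h(\chi_S)$ is submodular by Lemma 2. Oddness means that $S$ meets a given set in an odd number of nodes. A submodular function can be minimized over such sets in polynomial time [8, 9].

CASE 2: *The core has a decomposition.* Let $T_2$ have rank at most that of $T_1$. Assign each star and each term of the core to a side containing its clique. Terms on star edges go with their star. Then $h=h^1+h^2$. Also $q=q_1+q_2$, where $q_i$ is an integer combination of the vectors of side $i$. Integer vectors $g$ correspond to pairs $(g_1,g_2)$ of integer vectors of the two sides with the same pattern on $\Gamma$.

For a pattern $p$ and $\epsilon\in\{0,1\}$, let $\tau(p,\epsilon)$ be the smaller of $R$ and
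$$\min\Big\{h^2(g_2)+R\sum_{u\in\Gamma}|ug_2-p_u| :\ g_2\text{ integer},\ q_2g_2\equiv\epsilon \pmod 2\Big\}.$$
If $\tau(p,\epsilon)<R$, a minimizer $g_2(p,\epsilon)$ has pattern $p$. The real minimum of this objective is attained at a vertex of the arrangement formed by the hyperplanes $ug_2=0$ and, for $u\in\Gamma$, $ug_2=p_u$. These vertices lie in a known box. So Lemma 8(2) computes $\tau(p,\epsilon)$ with at most one recursive call, whose core is $T_2$. We compute $\tau(0,1)$ and all $\tau(\sigma p_i,\epsilon)$, using at most 13 calls.

Next, replace side 2 by a star on $\Gamma$, or just delete it if $\Gamma=\emptyset$. Give the edge $\alpha=\alpha_{i\sigma\epsilon}$ the cost
$$\tau(\sigma p_i,\epsilon)\,\alpha^++R(-\alpha)^+ .$$
Define the parity by $q_1g_1+\sum_{i,\sigma}\alpha_{i\sigma1}$. Solve this instance, whose core is $T_1$, and let $\omega$ be its value ($+\infty$ if it has no odd vector).

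CLAIM: *The optimal value is $\min\{\omega,\tau(0,1)\}$.*

PROOF. Let $(g_1,g_2)$ be optimal and elementary for the union of the two sides. If its pattern is $\sigma p_i$, put one unit on $\alpha_{i\sigma\epsilon}$, where $\epsilon\equiv q_2g_2$. This shows that $\omega\le h(g)$. If its pattern is $0$, then one of $(g_1,0)$ and $(0,g_2)$ is odd, so $\omega\le h(g)$ or $\tau(0,1)\le h(g)$. In particular the minimum is less than $R$.

Conversely, if $\tau(0,1)<R$, then $(0,g_2(0,1))$ is an odd vector of that cost. If $\omega<R$, an optimal solution of the new instance has $\alpha\ge0$ and uses only edges with $\tau<R$. Put
$$g_2=\sum\alpha_{i\sigma\epsilon}\,g_2(\sigma p_i,\epsilon).$$
This vector has the same pattern as $g_1$, and $(g_1,g_2)$ is odd. Since $h^2$ is subadditive, its cost is at most $\omega$. This proves the claim.

CASE 3: *All terms lie on cliques of rank at most 2.* Replace each term $h_j$ on a clique of rank 2 by a star with $\tau(p,0)=\min\{R,h_j(p)\}$ and $\tau(p,1)=R$. By the argument of the claim, the optimum does not change. The objective is now $\sum_uc_u(ug)^+$ with $c_u\ge0$.

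Introduce integer variables $t_u\ge0$ with $t_u\ge ug$. As for stars, the system remains unimodular. The odd vectors form a coset of a sublattice of index 2. In a basis of that sublattice, all maximal subdeterminants are $0$ or $\pm2$, so [1] applies.

It remains to bound the running time. Let $t(r)$ be the largest number of calls for a core of rank at most $r$. Then $t(r)=1$ for $r\le3$. In Case 2 the number of calls is at most
$$1+t(r_1)+13\,t(r_2),\qquad r_2\le r_1<r,\quad r_1+r_2\le r+2.$$
Induction gives $t(r)\le(r-2)^4$ for $r\ge3$. For $r_2\le3$ use $(r-2)^4-(r-3)^4\ge15$. Otherwise use $(a+b)^4\ge a^4+15b^4$ for $a\ge b\ge0$.

The recursion has depth at most $N$. Each level adds a bounded number of variables, and increases the total number of corners of the terms by a bounded amount. Minors of minors are minors. So by (4), every set function that occurs is, up to a modular function, either explicit or a minor of an original one.

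Finally, take coordinates given by a basis of the system. The subgradients subtracted above can then be taken from a vertex of a polyhedron with a $0,\pm1$ constraint matrix. So each level adds only polynomially many bits to the common denominator and to the values. □

### 4.3 The Algorithm

**Theorem 11.** *Problem (1) can be solved in polynomial time for all rational data with $\Delta(U(A,B))\le2$.*

*Proof.* By Lemma 1 it suffices to minimize $f$ over $\mathbb Z^n$ and then solve a linear program for $x$. Compute a real minimizer $v$ of $f$, and guess which alternative of Proposition 6 holds.

In the first alternative, $f_j$ is $K_j$-convex. Let $F(y)=dy+\sum_j\bar f_j(y)$. This function is $U(A,B)$-convex and agrees with $f$ on $\mathbb Z^n$. Applying Lemma 3 to $f$ and then to $F$ shows that $F$ has a real minimizer $y$ with $|u(y-v)|\le4n$ for all $u\in\bigcup_jK_j$. Lemma 8(1) and Proposition 10 now solve the problem. The values passed to Proposition 10 have a common denominator of polynomial size. Indeed, they are values of the linear programs defining the $f_j$, and these can be replaced by nearby rational numbers as follows.

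Distinct values of $f$ on $\mathbb Z^n$ differ by at least some $\eta>0$ of polynomial size. Given $\zeta>0$, add $\zeta|S|(|C|-|S|)$ to each submodular function on a ground set $C$, and then round its values up to multiples of $\zeta$. The added function gives every nontrivial submodular inequality a slack of at least $2\zeta$, so the result is submodular. Before doing this, move $\rho(C)$ into the linear part of the term, so that $\rho(C)=0$. Then $h$ can only increase, so it remains nonnegative. For a suitable $\zeta$ of polynomial size, it increases by less than $\eta$ on elementary vectors. An elementary optimum for the rounded function is therefore optimal for $h$.

In the second alternative, guess the vectors $u_1,\dots,u_k\in U'$, where $k\le4$, and the values $u_iy$ at an optimal solution. By Lemma 3 there are at most $(4n+1)^4$ choices of values. The integer points with these values are $y^0+Qy'$, $y'\in\mathbb Z^{n-k}$, where the columns of $Q$ are a basis of the lattice of integer vectors orthogonal to $L=\operatorname{span}\{u_1,\dots,u_k\}$. The restriction of $f$ again has the form (2), with the matrices $A$ and $BQ$.

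The map $u\mapsto uQ$ sends $\mathbb Z^n$ onto $\mathbb Z^{n-k}$ with kernel $\mathbb Z^n\cap L$. The space $L$ has a basis $J\subseteq U(A,B)$ of index 2. If $J'\subseteq U(A,B)$ has linearly independent images, then
$$2\ge\operatorname{index}(J\cup J')=2\operatorname{index}(J'Q).$$
Hence $U(A,BQ)$ is unimodular, and the first alternative holds for the restricted problem. □

## 5 Two Nonzeros per Row

Now $(A\mid B)$ has at most two nonzeros per row, and all subdeterminants of the projected matrix are at most a fixed $\Delta$ in absolute value. Put $k=\lfloor\log_2\Delta\rfloor$.

We describe the algorithm for feasible instances; if it produces no feasible solution, the instance is infeasible. By Lemma 3, applied to $U(A,B)\cup\{\pm e_i\}$, we may confine each $y_i$ to an interval of length $2n\Delta$. By a lexicographic perturbation of $d$, we may then assume that the optimal vector $y^*$ is unique. The hypotheses are preserved when integer variables are bounded or fixed.

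### 5.1 The Signed Graph

Let $G$ have a node for each variable, and an edge $st$ for each row $\alpha z_s+\beta z_t\ge b_i$ with $\alpha\beta\ne0$. The *gain* of this edge from $s$ to $t$ is $-\alpha/\beta$. Gains multiply along paths.

A *link* is a path between two distinct integer nodes $i,j$ whose inner nodes are continuous. Its rows form a circuit. If its gain is $\gamma$, the corresponding vector of $U(A,B)$ is proportional to $\gamma e_i-e_j$.

All other vectors of $U(A,B)$ are unit vectors, up to sign. This is clear for circuits with one row. A larger circuit involving $s$ continuous variables has at most $s+1$ rows, and at least $s-1$ of them are needed to connect these variables. If it involves two integer variables, it is a tree in which every continuous node has degree at least 2 and only the two integer nodes are leaves. So it is a link.

A continuous node is *essential* if it lies on a link. A *region* is a component of the subgraph induced by the essential nodes. For a region $D$, let $N(D)$ be its set of integer neighbours.

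**Lemma 12.** *After guessing at most $2k$ integer variables and their values, and rescaling continuous variables, we may assume the following.*

1. *All links between two given nodes have the same gain, which is $\pm1$.*
2. *Every component of inessential continuous nodes has at most one neighbour.*
3. *All edges inside a region $D$ have gain 1. All edges from $D$ to a given node of $N(D)$ have the same gain, which is $\pm1$.*

*Proof.* A pair of nodes violating 1 yields a subdeterminant of absolute value at least 2, on rows supported in that pair. So there are at most $k$ disjoint such pairs. Fixing the nodes of a maximal disjoint family gives 1.

Add a root adjacent to all integer nodes. A continuous node is essential exactly when it lies on a cycle through the root. The rest of the graph is attached at cut nodes or is disconnected from the root, which gives 2.

Let $C$ be a cycle in $D$. By Menger's theorem, two disjoint paths with continuous inner nodes join $C$ to distinct integer nodes. Together with the two arcs of $C$ they form two links, so $C$ has gain 1. We can therefore rescale the variables of $D$, possibly by negative factors, so that all its edges have gain 1.

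Two edges from $D$ to different integer nodes extend to a link, and $|N(D)|\ge2$. By 1, all edges from $D$ to $N(D)$ have gains of the same absolute value, and edges to the same node have the same gain. A common rescaling of $D$ gives 3. □

Let $H$ be the simple graph on the integer nodes in which linked nodes are adjacent. An edge is *odd* if its gain is $-1$. A path or cycle is odd if it has an odd number of odd edges. An odd cycle yields a subdeterminant $\pm2$, so $H$ has at most $k$ disjoint odd cycles. Each $N(D)$ induces a complete subgraph of $H$ with no odd cycle.

By Lemma 12(2), we can minimize over the inessential variables separately at each remaining node $s$. Together with the cost of $s$ and the rows containing only $s$, this gives a convex function $\psi_s:\mathbb R\to\mathbb R\cup\{+\infty\}$, evaluated by linear programming. Up to a constant, the objective is $\sum_s\psi_s(z_s)$ over the integer and essential nodes.

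### 5.2 A Polynomial List of Fractional Parts

No short list contains the fractional parts of all vertices [4]. We need only those of one optimal solution, and we find candidates for each region separately.

**Lemma 13.** *For every region $D$ there is a set $Y$ of at most $3k+1$ integer nodes such that no component of $H-Y$ meeting $N(D)$ contains an odd cycle.*

*Proof.* Change the signs of integer variables so that all edges inside $N=N(D)$ are even. An *$N$-path* has distinct ends in $N$ and no inner node in $N$. An odd $N$-path closes into an odd cycle, so there are no $k+1$ disjoint odd $N$-paths. By the theorem of Chudnovsky et al. [2], this implies that some set $Y$ of at most $2k$ nodes meets all odd $N$-paths.

If $|N\setminus Y|\le1$, add $N\setminus Y$ to $Y$ and stop. Otherwise let $H_0$ be the maximal connected subgraph of $H-Y$ without a cut node that contains $N\setminus Y$. An odd cycle in $H_0$ could be joined to $N\setminus Y$ by two disjoint paths. This would give an odd path with both ends in $N$, and hence an odd $N$-path avoiding $Y$. So $H_0$ has no odd cycle.

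The parts of $H-Y$ hanging at different nodes of $H_0$ are disjoint, so at most $k$ of them contain an odd cycle. Add their nodes of attachment to $Y$. □

**Proposition 14.** *One can compute in polynomial time finite sets $\Xi_s$, on which $\psi_s$ is finite, such that some optimal solution has $z_s\in\Xi_s$ for every integer or essential node $s$.*

*Proof.* For an integer node, take all integers in its range at which $\psi_s$ is finite.

For a region $D$, run through all sets $Y$ of at most $3k+1$ integer nodes and all values for them. Each time, run the algorithm of Theorem 11, with its time bound, on the component of $G-Y$ containing $D$. If it returns a feasible solution, add the value of each $s\in D$ to $\Xi_s$.

One of these runs uses the set $Y$ of Lemma 13 with the values of $y^*$. The projected system of that component consists of unit vectors and of the edge vectors of a signed graph with no odd cycle. It is unimodular, so the run returns an optimal solution. By uniqueness, its integer part agrees with $y^*$. Its values on $D$ are therefore optimal for $y^*$. Once $y^*$ is fixed the regions are independent, so these values combine into one optimal solution. □

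### 5.3 The Pure Integer Program

**Theorem 15.** *Fix $\Delta$. Problem (1) can be solved in polynomial time for all rational data such that $(A\mid B)$ has at most two nonzeros per row and all subdeterminants of the projected matrix are at most $\Delta$ in absolute value.*

*Proof.* Confine $z_s$ to $[\min\Xi_s,\max\Xi_s]$. Replace $\psi_s$ by its linear interpolation $\tilde\psi_s$ on $\Xi_s$, extended linearly beyond this interval. Let $0=\theta_1<\dots<\theta_\ell$ be zero and the fractional parts of all listed values. Require every essential variable to lie in $\Theta=\{\theta_1,\dots,\theta_\ell\}+\mathbb Z$. No cost has decreased, and the solution of Proposition 14 keeps its cost. So the optimum is unchanged.

We now discretize as in [3, 4]. Encode $x_s\in\Theta$ by the integers $\mu_{si}=\lfloor x_s-\theta_i\rfloor$. This is a bijection onto the integer solutions of
$$\mu_{s1}\ge\dots\ge\mu_{s\ell}\ge\mu_{s1}-1.$$
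For any constant $\beta$, both $\lfloor x_s-\beta\rfloor$ and $\lceil x_s-\beta\rceil$ equal one of the $\mu_{si}$ plus a constant. Indeed, if $\theta_i+j$ is the least element of $\Theta$ that is at least $\beta$, the first is $\mu_{si}-j$. If $\theta_i+j$ is the least element greater than $\beta$, the second is $\mu_{si}-j+1$.

By Lemma 12, the rows containing continuous variables can be rewritten as follows:
$$\begin{aligned}
x_s-x_t\ge\beta&\iff\lfloor x_s-\beta-\theta_i\rfloor\ge\mu_{ti}\quad(1\le i\le\ell),\\
x_s\ge\beta\pm y_j&\iff\lfloor x_s-\beta\rfloor\ge\pm y_j,\\
x_s\le\beta\pm y_j&\iff\lceil x_s-\beta\rceil\le\pm y_j.
\end{aligned}$$
In the first line, sufficiency follows by taking the index $i$ with $x_t=\theta_i+\mu_{ti}$. Bounds are treated in the same way. Rows containing only integer variables are scaled to coefficients $\pm1$, and their right-hand sides are rounded.

Put $\theta_0=\theta_\ell-1$. Up to a constant, $\tilde\psi_s(x_s)=\sum_i\Psi_{si}(\mu_{si})$, where
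$$\Psi_{si}(j)-\Psi_{si}(j-1)=\tilde\psi_s(\theta_i+j)-\tilde\psi_s(\theta_{i-1}+j).$$
These increments are nondecreasing in $j$ and change at most $2|\Xi_s|$ times. So $\Psi_{si}$ is a linear function plus a nonnegative combination of polynomially many functions $(\mu_{si}-j)^+$. Model each of these by an integer variable $t\ge0$ with $t\ge\mu_{si}-j$. Do the same for the costs of the integer nodes.

We obtain a pure integer program of polynomial size, with coefficients $0,\pm1$ and at most two nonzeros per row. In its signed graph, the variables derived from one region are joined by even edges. The edges from them to a node $y_j$ have the sign given by Lemma 12(3). Hence an odd cycle yields an odd closed walk of $H$ on the same nodes $y_j$, and there are at most $k$ disjoint odd cycles.

After expanding along rows and columns with a single nonzero, a nonsingular square submatrix becomes a direct sum of odd cycles. So all subdeterminants are at most $2^k\le\Delta$ in absolute value, and [7] applies. □

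## 6 Intersection Sets with Side Constraints

The set $X^{\mathrm{CMF}}$ models two-stage stochastic lot-sizing with constant capacities and backlogging for one item. In [4] it is also treated with bounds on the variables $y_t$ and on their differences. We can now allow several items, linked by constraints that are not of this form.

**Corollary 16.** *Let $X$ be a product of any number of sets of type $X^{\mathrm I}$ or $X^{\mathrm{CMF}}$. Let $U_0$ consist of the vectors $\pm e_t$, and of the vectors $e_t-e_{t'}$ for integer variables of the same factor. Linear optimization over $X\cap\{Dy\ge d'\}$, with $D$ integral, takes polynomial time in each of these cases.*

1. *The matrix formed by $U_0$ and $D$ has all maximal subdeterminants at most 2 in absolute value. Here $D$ may involve further integer variables, provided this matrix has full column rank.*
2. *$D$ has at most two nonzeros per row, and all subdeterminants of that matrix are bounded by a constant.*

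*Proof.* In $X^{\mathrm I}$ use the variables $-\sigma_k$ and $r_t+y_t$ in place of $\sigma_k$ and $r_t$. In $X^{\mathrm{CMF}}$ use $-s$ and $r_t+x_t$ in place of $s$ and $r_t$. All rows become bounds or differences, so their projected system lies in $U_0$. Each row of $D$ is a circuit by itself. Apply Theorem 11 or Theorem 15. □

For example, case 1 covers a parity condition $\sum_{t\in S}y_t-2y_0=1$ with a new integer variable $y_0$. Theorem 15 also applies to mixed-integer vertex covers in nonbipartite graphs.

**Corollary 17.** *Fix $k$. Let $G$ be a graph and $I$ a set of nodes such that $G-I$ is bipartite and, among any $k+1$ cycles of odd length, two share a node of $I$. Then for all rational $b$ one can optimize in polynomial time over*
$$\{z\ge0:\ z_s+z_t\ge b_{st}\ (st\in E(G)),\ z_i\in\mathbb Z\ (i\in I)\}.$$

*Proof.* The projected system consists of unit vectors and of the vectors $e_i\pm e_j$ given by links, up to sign. An odd cycle of links yields a closed walk of odd length in $G$. This walk contains a cycle of odd length, which meets $I$ and uses no further nodes of $I$. So there are at most $k$ disjoint odd cycles of links, and all subdeterminants are at most $2^k$ in absolute value. □

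We leave open whether, for every fixed $\Delta\ge3$ and arbitrary $A$, problem (1) with $\Delta(U(A,B))\le\Delta$ reduces in polynomial time to pure integer programs with bounded subdeterminants.

## References

1. Artmann, S., Weismantel, R., Zenklusen, R.: A strongly polynomial algorithm for bimodular integer linear programming. Proc. 49th STOC (2017) 1206–1219
2. Chudnovsky, M., Geelen, J., Gerards, B., Goddyn, L., Lohman, M., Seymour, P.: Packing non-zero A-paths in group-labelled graphs. Combinatorica **26** (2006) 521–532
3. Conforti, M., Di Summa, M., Eisenbrand, F., Wolsey, L. A.: Network formulations of mixed-integer programs. Math. Oper. Res. **34** (2009) 194–209
4. Conforti, M., Di Summa, M., Wolsey, L. A.: The intersection of continuous mixing polyhedra and the continuous mixing polyhedron with flows. Proc. IPCO 2007, LNCS **4513**, 352–366
5. Cook, W., Gerards, A. M. H., Schrijver, A., Tardos, É.: Sensitivity theorems in integer linear programming. Math. Program. **34** (1986) 251–264
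6. Danilov, V. I., Koshevoy, G. A.: Discrete convexity and unimodularity I. Adv. Math. **189** (2004) 301–324
7. Fiorini, S., Joret, G., Weltge, S., Yuditsky, Y.: Integer programs with bounded subdeterminants and two nonzeros per row. J. ACM **72** (2025)
8. Goemans, M. X., Ramakrishnan, V. S.: Minimizing submodular functions over families of sets. Combinatorica **15** (1995) 499–513
9. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
10. Heller, I.: On linear systems with integral valued solutions. Pacific J. Math. **7** (1957) 1351–1364
11. Lovász, L.: Submodular functions and convexity. In: Mathematical Programming, the State of the Art. Springer (1983) 235–257
12. Miller, A. J., Wolsey, L. A.: Tight formulations for some simple mixed integer programs and convex objective integer programs. Math. Program. **98** (2003) 73–88
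13. Murota, K.: Discrete Convex Analysis. SIAM (2003)
14. Murota, K., Saito, H., Weismantel, R.: Optimality criterion for a class of nonlinear integer programs. Oper. Res. Lett. **32** (2004) 468–472
15. Oxley, J.: Matroid Theory, 2nd edn. Oxford University Press (2011)
16. Schrijver, A.: Theory of Linear and Integer Programming. Wiley (1986)
17. Seymour, P. D.: Decomposition of regular matroids. J. Combin. Theory Ser. B **28** (1980) 305–359
18. Van Vyve, M.: The continuous mixing polyhedron. Math. Oper. Res. **30** (2005) 441–452
19. Veselov, S. I., Chirkov, A. J.: Integer program with bimodular matrix. Discrete Optim. **6** (2009) 220–222
20. Zambelli, G.: Mixed-integer dual network problems are solvable in strongly polynomial time. arXiv:2611.14045 (2026)
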